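# Rarely-switching bandits without an outcome model: how many policy changes does learning take?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A guideline that assigns treatment by thresholding covariates can be revised only a limited number of times. If outcomes are linear in the covariates, $O(\log\log T)$ revisions are enough for $\sqrt T$ regret. We determine what is needed to match the best rule when no outcome model is assumed. For $k$-armed linear rules in dimension $d\ge3$, the minimax regret with $S$ changes is $k\sqrt{dT}+kT^{2/3}(d/S)^{1/3}$, up to logarithmic factors. Optimal regret therefore takes about $\sqrt{T/d}$ changes, although $O(\log\log T)$ still suffice for a threshold on one covariate. More generally, every policy class of finite dimension has one of three frontiers: $\sqrt T$, $\sqrt T+T^{2/3}S^{-1/3}$, or $\sqrt T+T/S$. Two combinatorial numbers decide which. Deploying randomized or richer policies of bounded dimension does not remove the need for $\sqrt T$ changes. We also find the number of changes required when outcomes are nearly linear or smooth.

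## 1 Introduction

Eligibility rules and clinical guidelines are usually short, deterministic and public, and each revision is expensive. Lansdell, Triantafillou and Kording (2019) posed the improvement of such rules as a contextual bandit problem. Their learner deploys a linear decision rule and changes it rarely, and expected outcomes are assumed linear. They caution that this model will often be wrong, and suggest local regression as a replacement. They also ask how the number of updates depends on the dimension and the number of arms, and where the Pareto frontier of the problem lies.

Linearity plays two roles here. A linear *rule* is a choice made by an institution, while a linear *outcome* is an assumption about the population. Work on treatment choice in econometrics commonly keeps the first and drops the second, seeking the best rule whatever the outcomes are (Kitagawa and Tetenov, 2018). How many revisions does that goal require?

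With a correct model, few are needed. Without contexts, $\Theta(k\log\log T)$ switches are necessary and sufficient for near-optimal regret (Cesa-Bianchi et al., 2013; Simchi-Levi and Xu, 2019). Linear bandits need $O(d\log T)$ updates (Abbasi-Yadkori et al., 2011), or $O(\log\log T)$ batches when contexts are i.i.d. (Ruan et al., 2021; Hanna et al., 2023; Yu and Oh, 2026). Each batch of Hanna et al. is an experimental design over linear rules, so for fixed $d$ and $k$ their method can be run with $O(\log\log T)$ changes of rule.

Without a model, optimal regret is attained by sampling from mixtures of many policies (Dudík et al., 2011). The closest earlier work is that of Agarwal et al. (2014), whose mixtures contain about $\sqrt{kT/\log|\Pi|}$ members of the class $\Pi$. Their Section 3.6 shows that, for a suitably constructed class, their variance constraints admit no sparser solution. That is a statement about one optimization problem. It does not say whether another algorithm could use fewer policies, or what regret is possible on a smaller budget. Switching is also known to be costly against adversarial losses (Dekel et al., 2014; Cesa-Bianchi et al., 2026), but here the population never changes.

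Here we determine the frontier between regret and policy changes for every class of finite dimension. For linear rules the answer is sharp, up to logarithms, in the horizon, the budget, the dimension and the number of arms simultaneously. The lower bounds hold for all algorithms.

### 1.1 Contextual bandits without an outcome model

Pairs $(s_t,y_t)\in\mathcal D\times[0,1]^k$, with $k\ge2$, are drawn independently from an unknown distribution. Write $\rho$ for the law of the context $s_t$, and $\mu(s,a)=\mathbb E[y_t(a)\mid s_t=s]$. A policy $\pi:\mathcal D\to[k]$ has value $v(\pi)=\mathbb E\,\mu(s,\pi(s))$. We fix a class $\Pi$ with at least two policies and assume the usual measurability conditions.

**Assumption 1.** $\Pi$ has *dimension* $D\ge1$: it labels any $n$ contexts in at most $(k^2n)^D$ ways.

This holds if the Natarajan dimension is at most $D$. Our main example is the class of *linear rules*
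$$\pi(s)=\arg\max_a s^{\mathsf T}\tilde\theta^a,\qquad s=(1,x)\in\mathbb R^d,$$
with ties going to the lowest index. For it we may take $D=kd$ (Shalev-Shwartz and Ben-David, 2014, Lemma 29.4 and Theorem 29.7).

### 1.2 Rarely-switching policies

In round $t$ the learner picks $\pi_t\in\Pi$, using the history and private randomness. It then sees $s_t$, plays $a_t=\pi_t(s_t)$ and observes $y_t(a_t)$. A *change* is a round with $\pi_t\ne\pi_{t-1}$. The regret is
$$R_T=T\sup_{\pi\in\Pi}v(\pi)-\mathbb E\sum_{t=1}^Tv(\pi_t).$$
Let $R^*(T,S)$ be the infimum of the worst-case regret over learners making at most $S$ changes.

Throughout, $T\ge16$ and $L=\lceil\log_2\log_2T\rceil$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(kT)$. Constants $c,C>0$ are absolute unless stated otherwise.

### 1.3 Three kinds of policy class

Say that $\pi$ *contains* the pair $(s,a)$ if $\pi(s)=a$. A pair is *playable* if some member of $\Pi$ contains it.

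**Definition 1.** A family of policies is *irredundant* if each member contains a pair that no other member contains. Let $\mathrm{ir}(\Pi)$ be the supremum of the sizes of irredundant subfamilies of $\Pi$. Let $\mathrm{cov}(\Pi)$ be the least $\chi$ such that every finite set of playable pairs is covered by $\chi$ members of $\Pi$.

A minimal cover is irredundant, so $\mathrm{cov}\le\mathrm{ir}$. Irredundance is a notion from graph domination (Cockayne et al., 1978). For two arms, $\mathrm{ir}$ is within a constant factor of the star number of Hanneke and Yang (2015), which Foster et al. (2021) used to study gap-dependent regret.

**Theorem 1.** *Let $\Pi$ satisfy Assumption 1. With constants depending on $\Pi$, for all $S\ge C\log\log T$,*
$$R^*(T,S)=\begin{cases}\tilde\Theta\big(\sqrt T\big)&\text{if }\mathrm{ir}(\Pi)<\infty,\\[2pt] \tilde\Theta\big(\sqrt T+T^{2/3}S^{-1/3}\big)&\text{if }\mathrm{cov}(\Pi)<\mathrm{ir}(\Pi)=\infty,\\[2pt] \tilde\Theta\big(\sqrt T+T/S\big)&\text{if }\mathrm{cov}(\Pi)=\infty.\end{cases}$$

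Proofs are in the supplementary material. Each case occurs for a simple class.

- Two-armed thresholds on one covariate have $\mathrm{ir}\le4$, since half-lines of the same orientation are nested.
- Every other class of linear rules with $d\ge2$ is in the second case. The $k$ constant rules cover all pairs. With two covariates, a rule can single out any point of a circle. With one covariate and three arms, it can give one arm to a short interval.
- Rules on the real line that treat one interval of length at most one are in the third case.

## 2 Covering, rarely-switching bandits

The algorithm is a form of policy elimination (Dudík et al., 2011), run on the schedule of Cesa-Bianchi et al. (2013). It first reduces $\Pi$ to a finite class using observed contexts, as in Beygelzimer et al. (2011). Each phase must then evaluate all surviving policies while deploying only about $m=\lfloor S/(3L)\rfloor$ of them.

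### 2.1 Selecting a few policies

Suppose $\sigma_1,\dots,\sigma_i$ have been selected, and let $W_i(s,a)$ count those containing $(s,a)$. The next selection is the survivor maximizing an estimate of
$$g_i(\pi)=\mathbb E_{s\sim\rho}\,\frac1{1+W_i(s,\pi(s))}.$$
This is a relative of the coordinate descent of Agarwal et al. (2014), stopped when the budget runs out. After $m$ selections, every survivor has $g_m=\tilde O(k/m)$. This bounds both the mass on which the survivor agrees with no selected policy and the variance of estimating its reward elsewhere.

### 2.2 The uncovered remainder

There are four options for estimating a survivor's reward on the pairs left uncovered.

- **Drop:** estimate it by zero.
- **Complete:** deploy a minimal family of survivors that covers all survivors.
- **Survey:** briefly deploy $\mathrm{cov}(\Pi)$ policies that cover nearly everything, even if their values are poor.
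- **Impute:** deploy a few more survivors and extrapolate from their remainders.

Only the last option uses a model.

**Assumption 2.** There are a known partition of $\mathcal D$ into $M$ regions and known features $\psi:\mathcal D\to\mathbb R^q$. On each region, each $\mu(\cdot,a)$ is uniformly within $\varepsilon$ of a linear function of $\psi$. The value of $\varepsilon$ need not be known.

> **Algorithm 1: the covering, rarely-switching bandit** (parameters and estimators are in Section A)
>
> Deploy any policy for $n_0$ rounds. Let $V_1\subseteq\Pi$ contain one policy for each labelling of the observed contexts. For $j=1,\dots,L$, stopping at round $T$:
>
> 1. *Select.* Deploy any member of $V_j$ for $m_jr_j$ rounds, and split the contexts into $m_j$ groups of size $r_j$. Let $\sigma_i\in V_j$ maximize the empirical version of $g_{i-1}$ on group $i$.
> 2. *Deploy.* Run each of $\sigma_1,\dots,\sigma_{m_j}$ for $r_j$ rounds.
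> 3. *Remainder.* Apply the chosen option if $m_j=m$, and Drop otherwise.
> 4. *Eliminate.* Let $V_{j+1}$ consist of the policies in $V_j$ whose estimated value is within $2w_j$ of the largest.

**Theorem 2.** *Let Assumption 1 hold and $m\ge1$. In each case below, Algorithm 1 makes at most $S$ changes and has the stated regret.*

*(a) Drop: $\tilde O(\sqrt{kDT}+kT/S)$.*

*(b) Complete, if $m\ge\mathrm{ir}(\Pi)$: $\tilde O(\sqrt{kDT})$.*

*(c) Survey, if $m\ge\chi=\mathrm{cov}(\Pi)$: $\tilde O\big(\sqrt{(k+\chi)DT}+T^{2/3}(\chi kD/S)^{1/3}\big)$.*

*(d) Impute, under Assumption 2, if $m\ge kMq\log_2(8T)$: $\tilde O(\sqrt{qkDT}+qk\varepsilon T/S)$.*

## 3 Results

### 3.1 Linear rules

**Theorem 3.** *For linear rules with $d\ge3$, $k\ge2$, $T\ge k^2d$ and $S\ge3kL$,*
$$R^*(T,S)=\tilde\Theta\Big(k\sqrt{dT}+k\,T^{2/3}(d/S)^{1/3}\Big).$$
*The lower bound loses no logarithmic factor.*

The two terms meet at $S=\sqrt{T/d}$, whatever the number of arms. In the instances that force the second term, the best of all policies is itself a linear rule. Only the outcome model is wrong.

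To see where the rate comes from, place contexts along a convex curve, and let treatment be harmless and harmful at alternate points. One of the $N$ harmless points hides a benefit $\Delta$. A linear rule can treat one harmless point alone, or it can treat an arc, about half of which is harmful. With $S\ll N$, most points can be tested only through arcs, at total cost about $N/\Delta^2$. Leaving them untested costs $T\Delta/N$. These costs balance at $T^{2/3}N^{-1/3}$.

### 3.2 Richer and randomized policies

The learner in this example knows which points are harmless, but no linear rule can express that set. It is natural to allow a larger family $\Pi'$ of deployable policies while still measuring regret against $\Pi$. Members of $\Pi'$ may be randomized, playing $a$ with probability $\pi(a\mid s)$. Say that $\Pi'$ has dimension $D'\ge1$ if the sets $\{(s,a):\pi(a\mid s)>u\}$, for $\pi\in\Pi'$ and $u\in[0,1)$, induce at most $(k^2n)^{D'}$ subsets of any $n$ pairs. The class $\Pi$ qualifies with $D'=D$.

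**Theorem 4.** *Let $N=\lceil C(S+1)D'\log(k(S+1)D')\rceil$, and suppose $\mathrm{ir}(\Pi)\ge2kN$. Every learner that deploys at most $S+1$ distinct policies from a family of dimension $D'$ has worst-case regret at least $c\,T^{2/3}N^{-1/3}$.*

Thus $\sqrt T$ regret against linear rules on two covariates requires the *product* $SD'$ to be about $\sqrt T$. LinUCB policies, $\epsilon$-greedy linear rules and decision trees of bounded size all have dimension independent of $T$, so none of them helps. Since the theorem counts distinct policies, it also shows that the $\sqrt T$ support size of Agarwal et al. is needed by every algorithm that attains optimal regret by sampling from such a class.

**Corollary 1.** *Under Assumption 1, a budget of $3L\min\{\mathrm{ir}(\Pi),\lceil\sqrt{kT/D}\rceil\}$ changes suffices for regret $\tilde O(\sqrt{kDT})$. Conversely, worst-case regret at most $A\sqrt T$, with $A\ge1$, requires*
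$$S+1\ge\frac{c\,\min\{\mathrm{ir}(\Pi)/k,\ \sqrt T/A^3\}}{D\log(kDT)}.$$

This follows from Theorem 2(a,b) and Theorem 4. For every class, finite or infinite, the number of changes needed for optimal regret is therefore $\min\{\mathrm{ir}(\Pi),\sqrt T\}$, up to factors polynomial in $k$, $D$ and $\log T$.

### 3.3 Nearly linear and smooth outcomes

**Theorem 5.** *Consider linear rules, with the distribution restricted in one of two ways.*

*(a) $d\ge3$, and each $\mu(\cdot,a)$ is uniformly within $\varepsilon\le1/4$ of a linear function of $s$. Put $\lambda=\varepsilon/S$.*

*(b) $x$ is uniform on $[0,1]^n$, where $n=d-1\ge1$ and $k\ge n+2$, and each $\mu(\cdot,a)$ lies in the unit Hölder ball of order $\beta>0$. Put $\lambda=S^{-1-\beta/n}$.*

*With constants and powers of logarithms depending on $d,k,\beta$, for all $S\ge C\log^2T$,*
$$c\big(\sqrt T+T^{2/3}\lambda^{1/3}\big)\le R^*(T,S)\le\tilde O\big(\sqrt T+T\lambda\big).$$

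Both bounds reach $\sqrt T$ at $\lambda=T^{-1/2}$. So $\tilde O(\sqrt T)$ regret takes $\tilde\Theta(1+\varepsilon\sqrt T)$ changes in case (a), and $\tilde\Theta(T^{n/(2n+2\beta)})$ changes in case (b). Any fixed error in the linear model brings back $\sqrt T$ changes. Local regression lowers the exponent, but no finite smoothness makes it zero.

## 4 Discussion

We have found the trade-off between regret and policy changes when outcomes are unrestricted. Every class of finite dimension has one of three frontiers. For a fixed class, optimal regret takes either $O(\log\log T)$ changes or about $\sqrt T$. A single cutoff can be learned with very few revisions under no outcome model. For a rule combining two covariates, the same economy depends on the model being almost exactly right.

There are two caveats. First, Algorithm 1 searches a class of size up to $(k^2T)^D$, so it settles the statistical question without being practical in high dimension. Second, individual changes need not be improvements, which was a further aim of Lansdell et al.

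Some questions remain open. The bounds in Theorem 5 locate the budget at which regret becomes $\sqrt T$, but do not match below it. We have also not determined the frontier for two arms when the contexts have a bounded density, where the geometry of caps of convex bodies should matter.

# Supplementary material

## A Algorithm details

Let $\chi=\mathrm{cov}(\Pi)$ under Survey and $\chi=1$ otherwise. Let $q=1$ except under Impute. Set $\ell=10D\log(kT)$ and $n_0=\lceil\sqrt{\chi\ell T}\rceil$. For $j\ge1$, set
$$n_j=2T^{1-2^{-j}},\qquad e_j=\sqrt{k\ell/n_j},\qquad m_j=\min\{m,\lceil k/e_j\rceil\},\qquad r_j=\lceil n_j/m_j\rceil.$$
If $e_j\le1$, set $w_j=C_0\sqrt q\,e_j\log(kT)$ for a large absolute constant $C_0$. Otherwise set $w_j=\infty$.

Within a phase, write $r=r_j$ and $W=W_{m_j}$. Split $v(\pi)=v^{\rm c}(\pi)+v^{\rm u}(\pi)$ according to whether $W(s,\pi(s))\ge1$ or $W(s,\pi(s))=0$. The estimated value is $\hat v=\hat v^{\rm c}+\hat v^{\rm u}$, where
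$$\hat v^{\rm c}(\pi)=\sum_{t\text{ in step 2}}\frac{y_t(a_t)\,\mathbf 1\{a_t=\pi(s_t)\}}{r\,W(s_t,a_t)}.$$

**Drop.** Set $\hat v^{\rm u}=0$.

**Complete and Survey.** Deploy each policy in a list $\kappa_1,\kappa_2,\dots$ for $r'$ rounds.

- Under Complete, the list is a minimal subfamily of $V_j$ containing every pair that some member of $V_j$ contains, and $r'=r$. This list is irredundant, so its length is at most $\mathrm{ir}(\Pi)$.
- Under Survey, the list consists of $\chi$ policies covering all playable pairs at the first $n_0$ contexts. Here $r'=\lceil B/\chi\rceil$, where $B=\sqrt{\chi\ell T}+T^{2/3}(\chi k\ell/m)^{1/3}$.

Call a round *counted* if $W(s_t,a_t)=0$ and the deployed policy is the first in the list to contain $(s_t,a_t)$. Let $\hat v^{\rm u}(\pi)$ be the sum of $y_t(a_t)\mathbf 1\{a_t=\pi(s_t)\}/r'$ over counted rounds.

**Impute.** Let $\hat\rho$ be the empirical law of the $mr$ contexts of step 2. A *block* $Q$ consists of a region and an arm $a$. Let $A_Q(\pi)$ be the set of $s$ in that region with $\pi(s)=a$ and $W(s,a)=0$. Put $\psi_Q(\pi)=\int_{A_Q(\pi)}\psi\,d\hat\rho$.

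For each $Q$, sort the survivors with $\hat\rho(A_Q(\pi))>0$ into classes by the value of $\lfloor\log_2(mr\,\hat\rho(A_Q(\pi)))\rfloor$. In each class choose a barycentric spanner (Awerbuch and Kleinberg, 2008). This is a set of at most $q$ members $\kappa$ such that every $\pi$ in the class satisfies
$$\psi_Q(\pi)=\sum_\kappa\alpha_{Q\kappa}(\pi)\,\psi_Q(\kappa),\qquad|\alpha_{Q\kappa}(\pi)|\le1.$$
A basis of maximal volume has this property, by Cramer's rule.

For each chosen $(Q,\kappa)$, deploy $\kappa$ for $r$ fresh rounds, and let $\hat v_Q(\kappa)$ be the average of $y_t(a_t)\mathbf 1\{s_t\in A_Q(\kappa)\}$. Set $\hat v^{\rm u}(\pi)=\sum_{Q,\kappa}\alpha_{Q\kappa}(\pi)\hat v_Q(\kappa)$. The sum uses the spanner of the class of $\pi$ in each block, and omits blocks with $\hat\rho(A_Q(\pi))=0$.

## B Proofs of Theorems

We use four standard facts. Theorem 1 is proved last, since it draws on the other results.

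**Fact B1 (Bernstein).** Suppose independent variables each range over an interval of length $b$, and their variances sum to at most $\nu$. With probability at least $1-2e^{-\ell}$, their sum is within $\sqrt{2\nu\ell}+b\ell$ of its mean. In particular, an average of $r$ i.i.d. variables in $[0,1]$ with mean $g$ is then within $g/3+3\ell/r$ of $g$.

**Fact B2** (Blumer et al., 1989; Boucheron et al., 2005, Theorem 5.1). Suppose a family of sets induces at most $K$ subsets of any $2n$ points. Draw $n$ points i.i.d. from $\nu$.

(i) If $\eta n\ge8$, the probability that some set of measure above $\eta$ contains no sample point is at most $2K2^{-\eta n/2}$.

(ii) With probability at least $1/2$, every set $A$ contains at most $2n\nu(A)+4\log(8K)$ sample points.

**Fact B3** (Matoušek, 2002, Sections 10.1–10.3). For every $V$ and $\eta>0$ there is $K$ with the following property. If a set system of VC dimension at most $V$ covers its finite ground set, but no $K$ of its sets do, then some probability measure on the ground set gives every set mass at most $\eta$. This combines LP duality, the $\epsilon$-net theorem and the bound on the dual VC dimension.

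**Fact B4** (Assouad's bound; see Devroye et al., 1996, Chapter 14). On a domain of $n\le T$ points, every binary classifier trained on $T$ examples has expected excess error at least $c\sqrt{n/T}$ for some distribution.

Suppose $\Pi$ realizes all labellings of $n$ contexts by two given arms. Pay one for the correct label and zero for every other arm. A policy $\pi_t$ taken at a uniformly random round is then a classifier with excess error at most $R_T/T$. So every learner has worst-case regret at least $c\sqrt{nT}$, whatever policies it deploys. The case $n=1$ applies to every $\Pi$.

### Theorem 2

*Proof.* We may assume $k\ell\le T$ and $\chi\ell\le T$, since the bounds are otherwise trivial. Then $n_0\le T$, $m_j\le\sqrt{kT}+1$ and $m_jr_j\le4T$. Under Impute there are thus at most $\log_2(8T)$ classes per block. In all four cases step 3 deploys at most $m$ policies, so the number of changes is at most $L(2m+1)\le S$.

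Since $n_L\ge T$ and each round has nonnegative regret, it suffices to bound the regret of running all $L$ phases to completion.

*The good event.* Apply Fact B2(i) to the first $n_0$ contexts and the sets
$$\{s:\pi(s)\notin\{\kappa_1(s),\dots,\kappa_\chi(s)\}\},\qquad\pi,\kappa_1,\dots,\kappa_\chi\in\Pi.$$
Here $K\le(2k^2T)^{D(\chi+1)}\le e^{\chi\ell}$. With probability at least $1-2e^{-\ell}$, every such set that misses the sample has measure at most $\eta=6\chi\ell/n_0\le6\sqrt{\chi\ell/T}$. Hence $\max_{V_1}v\ge\sup_\Pi v-\eta$. Also, the Survey list covers every policy outside a set of contexts of measure $\eta$.

Below, Fact B1 is applied $O(Lm_L|V_1|)$ times, each time conditionally on the rounds before the sample concerned. Since $|V_1|\le(k^2T)^D$, all these bounds hold together with probability $1-O(1/T)$. Failure adds $O(1)$ to the regret, so we assume they hold.

*Selection.* Fix a phase with $e_j\le1$. By Fact B1,
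$$\max_{V_j}g_{i-1}\le2g_{i-1}(\sigma_i)+9\ell/r.$$
For each $s$, the sum $\sum_i1/(1+W_{i-1}(s,\sigma_i(s)))$ splits into $k$ harmonic sums, one per arm. It is therefore at most $k(1+\log m_j)$. As $g_i$ is nonincreasing in $i$, averaging over $i$ gives
$$\max_{V_j}g_{m_j}\le\phi:=\frac{2k(1+\log m_j)}{m_j}+\frac{9\ell}r.\tag{1}$$
Since $m_j\le2k/e_j$, we have $\ell/r\le e_j^2m_j/k\le2e_j\le4k/m_j$. Hence
$$\ell/r\le2e_j,\qquad\phi\le C\frac k{m_j}\log(kT),\qquad\phi\ell/r\le Ce_j^2\log(kT).\tag{2}$$

*The covered part.* The estimator $\hat v^{\rm c}(\pi)$ is unbiased for $v^{\rm c}(\pi)$, and its terms lie in $[0,1/r]$. Their second moments sum to at most
$$\mathbb E\,\frac{\mathbf 1\{W(s,\pi(s))\ge1\}}{r\,W(s,\pi(s))}\le\frac{2\phi}r.$$
By Fact B1 and (2), its error is at most $w_j/2$.

*The remainder.* By (1), each survivor is uncovered on a set of measure at most $\phi$. We show that $|\hat v^{\rm u}-v^{\rm u}|\le w_j/2+\xi$ on $V_j$, for some $\xi$ that does not depend on $j$.

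If $m_j<m$, then $k/m_j\le e_j$, and dropping the remainder costs at most $\phi\le w_j/2$. Suppose now that $m_j=m$.

Under Drop, take $\xi=\tilde O(k/m)$.

Under Complete and Survey, the mean of $\hat v^{\rm u}(\pi)$ is the part of $v^{\rm u}(\pi)$ covered by the list. The terms lie in $[0,1/r']$ and their second moments sum to at most $\phi/r'$. The deviation from the mean is thus at most $\sqrt{2\phi\ell/r'}+\ell/r'$. Under Complete there is no bias and $r'=r$, so $\xi=0$. Under Survey the bias is at most $\eta$, so we may take
$$\xi=\tilde O\Big(\sqrt{k\ell\chi/(mB)}\Big)+\chi\ell/B+\eta=\tilde O(B/T).$$

Under Impute, fix $\pi\in V_j$. Its estimator involves at most $kMq\le m$ pairs $(Q,\kappa)$. Fact B1 and $\phi\ge9\ell/r$ give $\sum_Q\hat\rho(A_Q(\pi))\le2\phi$. Within a class, $\hat\rho(A_Q(\kappa))\le2\hat\rho(A_Q(\pi))$. Using Fact B1 again,
$$\sum_{Q,\kappa}\hat\rho(A_Q(\kappa))\le4q\phi,\qquad\sum_{Q,\kappa}\rho(A_Q(\kappa))\le6q\phi+\frac{9\ell}{2r}\le7q\phi.\tag{3}$$
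Let $v_Q(\cdot)$ and $\bar v_Q(\cdot)$ be the integrals of $\mu(s,a)$ over $A_Q(\cdot)$ against $\rho$ and $\hat\rho$ respectively. Then $\hat v^{\rm u}(\pi)-v^{\rm u}(\pi)$ equals
$$\sum_{Q,\kappa}\alpha_{Q\kappa}(\hat v_Q-v_Q)(\kappa)+\sum_{Q,\kappa}\alpha_{Q\kappa}(v_Q-\bar v_Q)(\kappa)+\sum_Q\Big(\sum_\kappa\alpha_{Q\kappa}\bar v_Q(\kappa)-\bar v_Q(\pi)\Big)+\sum_Q(\bar v_Q-v_Q)(\pi).$$
We bound the four sums in absolute value.

1. The first uses fresh rounds. By Fact B1 and (3), it is at most $\sqrt{14q\phi\ell/r}+\ell/r$.
2. For the second, apply Fact B1 to every block and every member of $V_j$, with sample size $mr$. Cauchy–Schwarz over at most $m$ terms gives the same bound.
3. In the third, the linear part of $\mu$ cancels by the spanner identity. What remains is at most $\varepsilon(4q+2)\phi$.
4. The fourth is the deviation of a single average over the uncovered set of $\pi$. It is at most $\sqrt{2\phi\ell/r}+\ell/r$.

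By (2), we may take $\xi=\tilde O(qk\varepsilon/m)$.

*Elimination.* We now have $|\hat v-v|\le w_j+\xi$ on $V_j$, and argue as Lattimore et al. (2020) do for misspecified models. If the best policy of $V_j$ is eliminated, then the empirical maximizer is within $2\xi$ of it. Every survivor is within $4w_j+2\xi$ of it. So for $j\ge2$, each member of $V_j$ has value at least
$$\sup_\Pi v-\eta-2L\xi-\tilde O(\sqrt q\,e_{j-1}).$$
This holds trivially when $e_{j-1}>1$.

Phase $j$ deploys members of $V_j$ for at most $3(n_j+m_j)$ rounds. Also $n_1=2\sqrt T$, $n_j\le2T$, and $n_je_{j-1}=\sqrt{2k\ell T}$ for $j\ge2$. The regret is therefore at most
$$n_0+\tilde O\big(\sqrt{qk\ell T}+T\eta+T\xi\big),$$
plus $L(B+\chi)$ under Survey for the rounds spent on its list. Substituting the four values of $\xi$ proves the theorem. ∎

### A lemma for the lower bounds

Policies may now be randomized. For a function $u(s,a)$, write $\pi[u]=\mathbb E_{s\sim\rho}\sum_a\pi(a\mid s)u(s,a)$.

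Fix $\rho$, a *penalty* $z(s,a)\in[0,1/4]$, and *bumps* $b_{gi}(s,a)\in[0,1]$ with disjoint supports, indexed by $g\in[G]$ and $i\in[N]$. Put $b_{g0}=0$. Draw $I_1,\dots,I_G$ independently, each equal to $0$ with probability $1/2$ and otherwise uniform on $[N]$. For $\Delta\le1/4$, let outcomes be Bernoulli with mean
$$\mu_I=\tfrac12-z+\Delta\sum_gb_{gI_g}.$$

The lemma concerns policies that can inspect a few bumps for free and must pay to inspect the rest. Paying for information is the familiar source of $T^{2/3}$ rates, as in Alon et al. (2015).

**Lemma 1.** *Suppose every deployable $\pi$ has $\pi[b_{gi}]\le p$ for all $g,i$, and has a set $F(\pi)$ of at most $f$ indices such that*
$$\gamma\sum_{(g,i)\notin F(\pi)}\pi[b_{gi}]\le\pi[z].\tag{4}$$
*Suppose also that*
$$16(S+1)f\le GN,\qquad4\Delta\le\gamma N,\qquad24\,Tp\Delta^3\le\gamma N.\tag{5}$$
*Put $U=GTp\Delta/2$. Averaged over $I$, every learner that deploys at most $S+1$ distinct policies satisfies $\mathbb E\sum_t(v(\pi_t)-\frac12)\le U/2$.*

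*Proof.* The left side is the expected gain from bumps minus $Z=\mathbb E\sum_t\pi_t[z]$. The expected gain is at most $U$, so we may assume $Z\le U/2$. We show that the expected gain is then at most $U/2$.

Let $\tau_{gi}$ be the first round with $(g,i)\in F(\pi_t)$, or $T+1$ if there is none. Put $H_{gi}=\sum_{t<\tau_{gi}}\pi_t[b_{gi}]$. Define $X_{gi}=1$ if $\tau_{gi}\le T$, and $X_{gi}=H_{gi}/(Tp)$ otherwise. Then $X_{gi}\in[0,1]$ and $\sum_t\pi_t[b_{gi}]\le TpX_{gi}$. Writing $\operatorname{avg}$ for the average over $(g,i)$, the expected gain is at most
$$U\cdot\operatorname{avg}\mathbb E[X_{gi}\mid I_g=i].$$

At most $(S+1)f$ indices have $\tau_{gi}\le T$, and (4) gives $\gamma\sum_{g,i}\mathbb EH_{gi}\le Z$. Conditioning on $I_g=0$ at most doubles a nonnegative expectation. Therefore
$$\operatorname{avg}\mathbb P(\tau_{gi}\le T\mid I_g=0)\le\frac18,\qquad\operatorname{avg}\mathbb E[H_{gi}\mid I_g=0]\le\frac{2Z}{\gamma GN}\le\frac{Tp\Delta}{2\gamma N}.$$

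The variable $X_{gi}$ is a function of the private randomness and the observations before round $\tau_{gi}$. Compare the joint law of these and the other coordinates of $I$ under $I_g=0$ and under $I_g=i$. All means lie in $[1/4,3/4]$, where the Bernoulli divergence is at most $16/3$ times the squared difference of means. By the chain rule and $b_{gi}^2\le b_{gi}$, the divergence of the first law from the second is at most $\frac{16}3\Delta^2\,\mathbb E[H_{gi}\mid I_g=0]$. The inequalities of Pinsker and Jensen give
$$\operatorname{avg}\mathbb E[X_{gi}\mid I_g=i]\le\frac18+\frac\Delta{2\gamma N}+\sqrt{\frac{4Tp\Delta^3}{3\gamma N}}\le\frac18+\frac18+\frac14.\qquad∎$$

### Theorem 3

*Proof.* The upper bound is Theorem 2(c) with $\chi\le k$ and $D=kd$.

For the lower bound, put $w=\lfloor(d-1)/2\rfloor\ge d/4$. Use finitely many contexts on the moment curve $s(u)=(1,u,\dots,u^{d-1})$, so that scores are polynomials in $u$. We need two properties.

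**(P1)** Given disjoint sets of at most $w$ contexts, one for each arm $a\ge2$, some rule plays each of these arms exactly on its set and arm 1 elsewhere. To see this, give arm 1 the score $0$. Give arm $a$ the score $\delta-\prod_i(u-u_i)^2$, where the product runs over its set and $\delta>0$ is small. This is the classical neighborliness of cyclic polytopes.

**(P2)** The set of $u$ at which a rule does not play arm 1 is a union of at most $(k-1)d$ intervals. Indeed, it is the union of the sets where each of $k-1$ polynomials of degree below $d$ is positive.

*The second term.* Let $N=128(S+1)$. Let $\rho$ be uniform on $2wN$ points of the curve, so $p=1/(2wN)$. Call the points alternately harmless and harmful. Let $z=\varepsilon\le1/4$ for arms $a\ge2$ at harmful points, and $z=0$ otherwise.

Split the harmless points into $w$ sets of size $N$. A group $g$ consists of one of these sets and an arm $a\ge2$, so $G=(k-1)w$. The bump $b_{gi}$ is the indicator of playing $a$ at the $i$th point of the set.

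Suppose a rule plays arms other than 1 at $n_+$ harmless and $n_-$ harmful points. By (P2), $n_+\le n_-+(k-1)d$. If $n_+\le2(k-1)d$, let $F(\pi)$ consist of the $n_+$ bumps it contains. Otherwise $n_-\ge n_+/2$, and we take $F(\pi)=\emptyset$. So (4) holds with $\gamma=\varepsilon/2$ and $f=2(k-1)d\le8G$. Then (5) holds for
$$\Delta=\min\Big\{\varepsilon,\ \big(\varepsilon wN^2/(24T)\big)^{1/3}\Big\}.$$

Call the bump $b_{gI_g}$ *active* if $I_g\neq0$. Assign each point carrying an active bump to one arm active there. Each arm receives at most $w$ points, so (P1) gives a linear rule that is optimal at every context. The expected number of assigned points is at least
$$\frac G2-\frac w{4N}\binom{k-1}2\ge\frac34\cdot\frac G2,$$
because $N\ge k$. Over $T$ rounds this rule earns, on average, at least $3U/4$ above $T/2$. By Lemma 1,
$$R^*(T,S)\ge\frac U4=\frac{(k-1)T\Delta}{16N}\ge ck\min\Big\{\frac{\varepsilon T}S,\ T^{2/3}\Big(\frac{\varepsilon d}S\Big)^{1/3}\Big\}.\tag{6}$$
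With $\varepsilon=1/4$, this gives the second term when $S\le\sqrt{T/d}$. For larger $S$ the first term dominates.

*The first term.* Any $d$ points of the curve are linearly independent, so linear rules realize all their labellings by arms 1 and 2. Fact B4 gives regret $c\sqrt{dT}$, which suffices for $k\le64$.

For $k\ge65$, let $N=k-1$, and let $\rho$ be uniform on $G=\lfloor Nw/4\rfloor$ points of the curve. Let $b_{gi}$ be the indicator of arm $i+1$ at point $g$, so $p=1/G$. Take
$$\Delta=\sqrt{GN/(384T)}\le1/4,\qquad z\equiv\gamma=\Delta/16,\qquad f=0.$$
Then (4) and (5) hold for every $S$.

Given that a bump is active, the expected number of other active bumps with the same arm is at most $w/8$. By Markov's inequality, that arm has at most $w$ active bumps with probability at least $7/8$. By (P1), the best rule earns on average at least $7U/8-\gamma T=3U/4$ above $T/2$. Lemma 1 gives regret at least $U/4=T\Delta/8\ge ck\sqrt{dT}$. ∎

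### Theorem 4

*Proof.* Put $K=(2k^2N)^{D'}$ and $f=18\log(4K)$. If the constant in the definition of $N$ is large enough, then $16(S+1)f\le N$.

Take an irredundant family of size $2kN$, and for each member a pair that only it contains. Each context occurs in at most $k$ of these pairs, so we can keep $2N$ pairs with distinct contexts. Let $\rho$ be uniform on those contexts, and put $p=1/(2N)$.

Colour each pair harmless or harmful by a fair coin. The level sets of $\Pi'$ induce at most $K$ subsets of the pairs. By Hoeffding's inequality, a subset of size $n>f$ has fewer than $n/3$ harmful pairs with probability at most $e^{-n/18}\le1/(4K)$. At least $N$ pairs are harmless with probability at least $1/2$. So we can fix a colouring with at least $N$ harmless pairs in which every induced subset larger than $f$ is at least one third harmful.

Take $G=1$. Let the bumps be the indicators of $N$ harmless pairs. Let $z=1/4$ on harmful pairs and $z=0$ elsewhere.

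For $\pi\in\Pi'$, let $E_u$ be the set of our pairs with $\pi(a\mid s)>u$. These sets are nested. Let $F(\pi)$ consist of the bumps in the largest $E_u$ having at most $f$ elements, or be empty if there is none. For every $u$, the number of bumps in $E_u$ outside $F(\pi)$ is at most twice the number of harmful pairs in $E_u$. Integrating over $u\in[0,1)$ gives (4) with $\gamma=1/8$. Condition (5) holds for
$$\Delta=\min\big\{1/4,\ (N^2/(96T))^{1/3}\big\}.$$

For each bump, the irredundant family has a member that contains it and no harmful pair. So the best policy in $\Pi$ earns on average $U$ above $T/2$. By Lemma 1, the worst-case regret is at least
$$U/2\ge c\min\{T/N,\ T^{2/3}N^{-1/3}\}.$$
This proves the claim for $N\le\sqrt T$. For larger $N$ it follows from the $c\sqrt T$ bound after Fact B4. ∎

**Remark.** The dependence on $SD'$ is sharp when $\mathrm{cov}(\Pi)<\infty$. Uniform mixtures of at most $J$ members of $\Pi$ form a family of dimension $2DJ$. In step 2, replace each run of $J$ selected policies by their mixture. The mean and the second-moment bound for $\hat v^{\rm c}$ are unchanged. Theorem 2(c) then holds with $m$ multiplied by $J$, and hence with $SJ$ in place of $S$ in the regret.

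### Theorem 5

*Proof of the upper bounds.* Apply Theorem 2(d). In case (a), take $M=1$ and $\psi(s)=s$.

In case (b), let $\psi$ list the monomials of degree below $\beta$. Split the cube into $M=J^n$ equal cubes, where $J$ is the largest integer with $kJ^nq\log_2(8T)\le m$. By Taylor's theorem, Assumption 2 holds with $\varepsilon\le CJ^{-\beta}=\tilde O(S^{-\beta/n})$.

*Proof of the lower bounds.* The $c\sqrt T$ bound after Fact B4 holds with outcomes independent of the context, so it applies in both cases. If $T\lambda\le T^{2/3}\lambda^{1/3}$, then $T^{2/3}\lambda^{1/3}\le\sqrt T$. It therefore suffices to prove a lower bound of $c\min\{T\lambda,T^{2/3}\lambda^{1/3}\}$. In case (a) this is (6), since those instances are within $\varepsilon$ of the constant $1/2$.

For case (b), let $J$ be the least integer with $N=J^n\ge16(S+1)$. Put $h=1/J$, and let $x_1,\dots,x_N$ be the centres of the grid cubes of side $h$. Fix two smooth functions $\zeta_0,\zeta_1:\mathbb R^n\to[0,1]$:

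- $\zeta_0$ is not identically zero and is supported in $\{|x|\le1/(8n)\}$;
- $\zeta_1$ is supported in $\{1/8<|x|<1/2\}$ and equals one on $\{3/16\le|x|\le5/16\}$.

Take $G=1$ and
$$b_i(x,1)=\zeta_0\Big(\frac{x-x_i}h\Big),\qquad z(x,1)=c_0h^\beta\sum_i\zeta_1\Big(\frac{x-x_i}h\Big),$$
with both zero for the other arms. Then $p=N^{-1}\int\zeta_0$. If $c_0$ is small enough and $\Delta\le c_0h^\beta$, every $\mu_I(\cdot,a)$ lies in the unit Hölder ball.

Let $B_i$ be the ball of radius $h/(8n)$ about $x_i$. The set $P\subseteq[0,1]^n$ on which a linear rule plays arm 1 is convex. If $P$ meets at most one $B_i$, let $F(\pi)$ consist of that index, if any.

Otherwise take $F(\pi)=\emptyset$. For each $B_i$ that $P$ meets, convexity gives a point $x'\in P$ with $|x'-x_i|=h/2$. The set $\frac12(x'+P\cap B_i)$ lies in $P$ and in the shell $\{3h/16\le|x-x_i|\le5h/16\}$. Its volume is $2^{-n}\operatorname{vol}(P\cap B_i)$. The shells are disjoint, so (4) holds with $f=1$ and $\gamma=2^{-n}c_0h^\beta$. Condition (5) holds for
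$$\Delta=\min\big\{\gamma/4,\ (\gamma N/(24Tp))^{1/3}\big\}.$$

A regular simplex circumscribed about $B_i$ has circumradius $h/8$, so $z$ vanishes on it. Since $k\ge n+2$, a linear rule can play arm 1 exactly on this simplex. Give arm 1 the score zero, use one other arm for each of the $n+1$ facets, and give any remaining arms the score $-1$. The best rule therefore earns on average $U$ above $T/2$. Lemma 1 gives regret at least
$$Tp\Delta/4\ge c\min\{T\lambda,\ T^{2/3}\lambda^{1/3}\}.\qquad∎$$

### Theorem 1

*Proof.* The three upper bounds are parts (b), (c) and (a) of Theorem 2. The lower bound $c\sqrt T$ follows from Fact B4. In the second case, the remaining term is Theorem 4 with $\Pi'=\Pi$.

Suppose now that $\mathrm{cov}(\Pi)=\infty$. Take $N$, $K$ and $f$ as in the proof of Theorem 4, with $D'=D$. Viewed as sets of pairs, the policies have finite VC dimension, by Assumption 1. Finite sets of playable pairs require arbitrarily large covers. So Fact B3 gives a finitely supported probability measure $\nu$ on playable pairs under which every policy has mass at most $\eta=1/(2kN^2)$.

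Draw $N$ pairs independently from $\nu$. Each pair has mass at most $\eta$, so each context has mass at most $k\eta$. The $N$ contexts are therefore distinct with probability at least $3/4$. By Fact B2(ii), with probability at least $1/2$ every policy contains at most $1+4\log(8K)\le f$ of the pairs. Fix a sample with both properties.

Let $\rho$ be uniform on its contexts, and let the bumps be the indicators of its pairs. Take $G=1$, $p=1/N$, $z=0$ and $\Delta=1/4$. Let $F(\pi)$ consist of all the bumps that $\pi$ contains. Then (4) holds for every $\gamma$, and (5) holds for large $\gamma$.

Every sampled pair is playable, so the best policy earns on average $U$ above $T/2$. Lemma 1 gives $R^*(T,S)\ge U/2=T/(16N)$. For fixed $\Pi$ we have $N=O(S\log S)$, which completes the proof. ∎
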